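# Isotropically Random Orthogonal Matrices: The LASSO Error at All Noise Levels at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thrampoulidis and Hassibi computed the normalized squared error (NSE) of the constrained Generalized LASSO under isotropically random orthogonal (i.r.o.) measurements. Their formula holds when the noise vanishes first and all dimensions then grow proportionally. They conjectured that it also gives the supremum of the NSE over all noise levels. We prove this for every convex regularizer, in non-asymptotic form. Let $\delta$ be the statistical dimension of the tangent cone, and let the number of measurements exceed $\delta$ by at least a constant factor. Then the supremum and the small-noise limit both match the formula with relative error $O(\sqrt{\log\delta/\delta})$, in any ambient dimension. This accuracy is optimal up to the logarithm. We also prove two exact statements for every right-invariant ensemble: a formula for the law of the small-noise limit, and stochastic monotonicity of the NSE in the noise level.

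## I. Introduction

### A. Setup

A structured signal $x_0\in\mathbb R^n$ is observed through $y=Ax_0+\sigma v\in\mathbb R^m$, where $m<n$ and $v$ is standard Gaussian. Given a convex function $f$ that promotes the structure, the constrained Generalized LASSO (C-LASSO) returns

$$\hat x\in\arg\min_x\|y-Ax\|\quad\text{subject to}\quad f(x)\le f(x_0).\tag{1}$$

Its normalized squared error is $\mathrm{NSE}(\sigma)=\|\hat x-x_0\|^2/\sigma^2$. Following [1], we study the two random variables

$$\mathrm{aNSE}=\lim_{\sigma\to0}\mathrm{NSE}(\sigma),\qquad \mathrm{wNSE}=\sup_{\sigma>0}\mathrm{NSE}(\sigma).$$

In the second, the noise level is chosen after $A$ and $v$ have been drawn. We use two models for $A$.

(a) *I.r.o.*: $A$ is uniformly distributed among the matrices with $AA^T=I_m$.

(b) *Right-invariant*: $A$ has rank $m$ almost surely, and $A\Theta$ has the law of $A$ for every orthogonal $\Theta$. This class contains the i.r.o. and the Gaussian ensembles.

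### B. Background

*1) Noiseless Case.* Exact recovery has a phase transition at $m\approx\delta$, where $\delta$ is the statistical dimension of the tangent cone of $f$ at $x_0$ [2], [3].

*2) Noisy Case.*

*Gaussian Ensemble.* Stojnic [4] and Oymak, Thrampoulidis and Hassibi [5] found the small-noise error using Gordon's comparison theorem. In [5] the same value is shown to bound the NSE at each fixed $\sigma$. Han [6] obtained the exact asymptotic risk at fixed $\sigma$ for general convex constraints.

*I.R.O. Ensemble.* Confirming a formula proposed by Oymak and Hassibi [7], Thrampoulidis and Hassibi [1, Thm. II.1] showed that $\mathrm{aNSE}/\Gamma\to1$ in probability, where

$$\Gamma:=\frac{\delta\,(n-\delta)}{m-\delta}.\tag{2}$$

They assume that $n$, $m$, $\delta$ and $m-\delta$ grow proportionally, and they conjecture that the same formula describes wNSE.

Later work treats right-invariant matrices by message passing; see Gerbelot, Abbara and Krzakala [8], Li and Sur [9], and Tan, Yang and Rush [10]. These results concern separable penalties, a fixed noise level and the proportional limit. For denoising ($A=I$), small noise is known to be the worst case [11]. We know of no earlier result that determines wNSE for i.r.o. matrices.

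### C. Contribution

Theorem II.1 proves the conjecture of [1], with the supremum over $\sigma\in(0,\infty)$ inside the probability. It has a nearly optimal rate. It also drops the proportionality assumptions, so it covers $\delta\ll m$ and $m\ll n$. Theorem II.2 replaces the limit in [1] by an identity in distribution, valid for all $m<n$. Theorem II.3 shows that $\mathrm{NSE}(\sigma)$ increases stochastically to that distribution as $\sigma$ decreases.

### D. Approach

The proof in [1] passes to an auxiliary Gaussian problem. We work with (1) directly. For a polyhedral constraint, we fix the face that contains the solution and average over the rotations that preserve its direction space. For cones, this device is familiar from the theory of chi-bar-squared laws and from proofs of the Steiner and kinematic formulas [12], [13]. We also apply it to the derivative of the error along the solution path, where a reflection determines the sign of the average.

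This controls one noise level at a time. The range of $\sigma$ is unbounded and $f$ is arbitrary, so the supremum needs a further idea. We cut the range into about $\delta$ intervals, on each of which the expected optimal cost changes by at most one. All solutions in an interval are then near-minimizers of a single problem. We show that near-minimizers lie close together by leaving out a block of measurements that is almost orthogonal to the residual. This is a variant of the leave-one-out method used in high-dimensional regression [14].

## II. Result

### A. Setup

*1) Assumptions.* Throughout, $m<n$, the function $f:\mathbb R^n\to\mathbb R$ is convex, and $v\sim\mathcal N(0,I_m)$ is independent of $A$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\sim$ for equality in law.

*2) NSE.* If (1) has several solutions, $\mathrm{NSE}(\sigma)$ is the supremum over all of them. If it has no solution, or if its optimal cost is zero, we set $\mathrm{NSE}(\sigma)=\infty$. A finite upper bound therefore asserts that solutions exist, and it holds for each of them.

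*3) Terminology.*

**Definition II.1 (Tangent cone).** Let $D=\{w: f(x_0+w)\le f(x_0)\}$. The tangent cone $T$ is the closure of $\bigcup_{\lambda>0}\lambda D$.

**Definition II.2 (Intrinsic volumes [12]).** For a polyhedral cone $T$, let $\nu_k(T)$ be the probability that the projection of a standard Gaussian vector onto $T$ lies in the relative interior of a $k$-dimensional face. These functionals extend continuously, in the conic Hausdorff metric, to all closed convex cones. We let $V$ have the law $\mathbb P(V=k)=\nu_k(T)$. The *statistical dimension* is $\delta=\mathbb EV$.

The formula in [1] is written with the squared Gaussian width $\omega^2$ in place of $\delta$. The two satisfy $\omega^2\le\delta\le\omega^2+1$ [3, Prop. 10.2].

### B. Results

**Theorem II.1 (Worst-case NSE).** *For every $\epsilon\in(0,1)$ there are $c,C>0$, depending only on $\epsilon$, with the following property. Let $A$ be i.r.o. and $1\le\delta\le(1-\epsilon)m$. Then, for all $\xi\in(0,1)$,*

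$$\mathbb P\Big((1-\xi)\Gamma\le\mathrm{aNSE}\le\mathrm{wNSE}\le(1+\xi)\Gamma\Big)\ \ge\ 1-C\delta\,e^{-c\xi^2\delta}.$$

**Theorem II.2 (Exact law).** *Let $A$ be right-invariant. The limit aNSE exists in $[0,\infty]$ almost surely. Its law is the following mixture over $V$:*

- *the value $0$ if $V=0$;*
- *the law of $\chi^2_k/\beta_k$ if $V=k$ with $1\le k<m$;*
- *the value $\infty$ if $V\ge m$.*

*Here $\beta_k$ is the squared distance from the $k$th column of $A$ to the span of the preceding columns, and $\chi_k^2$ is an independent chi-square variable. For i.r.o. $A$, the $k$th component is the law of*

$$\chi^2_k\Big(1+\frac{\chi^2_{n-m}}{\chi^2_{m-k+1}}\Big),\tag{3}$$

*with three independent chi-square variables.*

**Theorem II.3 (Monotonicity).** *Let $A$ be right-invariant. For all $0<\sigma_1<\sigma_2$ and $t\ge0$,*

$$\mathbb P(\mathrm{NSE}(\sigma_2)>t)\le\mathbb P(\mathrm{NSE}(\sigma_1)>t)\le\mathbb P(\mathrm{aNSE}>t).$$

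### C. Remarks

*The conjecture.* Take $\xi$ to be a large multiple of $\sqrt{\log\delta/\delta}$. Theorem II.1 then gives $\mathrm{wNSE}/\Gamma\to1$ and $\mathrm{aNSE}/\Gamma\to1$ in probability whenever $\delta\to\infty$ and $\limsup\delta/m<1$. This includes both the theorem and the wNSE conjecture of [1].

*Tightness.* The density of $\log\chi^2_k$ is at most a constant times $\sqrt k$. By (3), $\mathbb P(|\mathrm{aNSE}/\Gamma-1|\le\xi)\le C\xi\sqrt\delta$ for $\xi\le1/2$. So the event in Theorem II.1 is unlikely when $\xi\ll\delta^{-1/2}$. We do not know whether the logarithm is needed.

*Near the phase transition.* We have $\operatorname{Var}V\le2\delta$ [12, Thm. 4.5]. Hence (3) gives $\mathrm{aNSE}/\Gamma\to1$ as soon as $\delta\to\infty$ and $m-\delta\gg\sqrt\delta$. Theorem II.3 extends the upper bound to every deterministic choice of $\sigma$ in this wider range. Our bound on the supremum requires $\delta\le(1-\epsilon)m$.

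*Comparison to the Gaussian case.* For i.i.d. $\mathcal N(0,1/n)$ entries, $\beta_k\sim\chi^2_{m-k+1}/n$. The $k$th component is then (3) multiplied by an independent factor $n/\chi^2_{n-k+1}$. This is the exact form of the gain $(n-\delta)/n$ found in [1].

*Other noise.* For i.r.o. $A$, left invariance and a rescaling of $\sigma$ show that $(\mathrm{aNSE},\mathrm{wNSE})/\|v\|^2$ has the same law for every fixed $v\neq0$. Theorem II.1 therefore holds for any nonzero noise vector independent of $A$, with $\Gamma\|v\|^2/m$ in place of $\Gamma$.

## III. Proof Outline

This section sets out the three ingredients, and the Appendix completes the proofs. For a nonempty closed convex set $K$, let

$$\rho(K)=\inf_{w\in K}\|Aw-v\|^2.$$

Let $N(K)$ be the supremum of $\|w\|^2$ over the minimizers. We set $N(K)=\infty$ if there are none or if $\rho(K)=0$. The substitution $w=(x-x_0)/\sigma$ gives

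$$\mathrm{NSE}(\sigma)=N(\lambda D),\qquad\lambda=1/\sigma.$$

We prove Theorems II.2 and II.3 for an arbitrary closed convex set $D$ containing $0$. In Sections III-A and III-B, $A$ is right-invariant.

### A. Reduction to Polyhedra

**Lemma III.1.** *Fix $K$. Almost surely, the following holds. For every increasing sequence of nonempty closed convex sets $K_i$ whose union is dense in $K$, we have $\rho(K_i)\to\rho(K)$ and $N(K_i)\to N(K)$ in $[0,\infty]$.*

*Proof.* We first show that, almost surely, there is at most one minimizer when $\rho(K)>0$. By intersecting with balls of integer radius, we may assume for this purpose that $K$ is compact.

Fix $A$ and $v$. The function $\Phi(\Theta)=\min_{w\in K}\|A\Theta w-v\|^2$ is Lipschitz on the orthogonal group, so it is differentiable almost everywhere. Take a point of differentiability with $\Phi(\Theta)>0$. All minimizers $w$ have the same image $A\Theta w$, and hence the same vector $s=\Theta^TA^T(v-A\Theta w)\neq0$.

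For skew-symmetric $\Omega$, the function $t\mapsto\|A\Theta e^{t\Omega}w-v\|^2-\Phi(\Theta e^{t\Omega})$ has a minimum at $0$. Thus $\langle s,\Omega w\rangle$ is the same for all minimizers. Since $\Omega$ is arbitrary, the difference of two minimizers is parallel to $s$. It also lies in $\ker(A\Theta)\subset s^\perp$, so it vanishes. Uniqueness follows because $A\Theta\sim A$.

The convergence $\rho(K_i)\to\rho(K)$ is clear. For $N$ there are three cases.

- Suppose $\rho(K)=0$. The boundary of a convex set is Lebesgue-null, so almost surely $v$ is interior to the closure of $AK$. Then $v\in\bigcup_iAK_i$, and $N(K_i)=\infty$ for large $i$.
- Suppose $\rho(K)>0$ and the minimizer exists. By uniqueness and convexity, the sublevel sets in $K$ are bounded. So minimizers over $K_i$ exist and converge to the minimizer over $K$.
- Suppose there is no minimizer. Then $N(K_i)\to\infty$, since a bounded subsequence of minimizers would produce one. ∎

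In particular, aNSE exists and equals $N(T)$ almost surely.

### B. The Solution on a Face

Let $D$ be a polyhedron and $F$ a face of it. Write the affine hull of $F$ as $a+L$, where $L$ is a subspace and $a\perp L$. Let $\mathcal C_F\subset L^\perp$ be the normal cone of $D$ along $F$, and let $A_L$ be the restriction of $A$ to $L$. The kernel of $A$ is uniformly distributed, so almost surely $A_L$ has rank $\min(\dim L,m)$ for every face.

Suppose $\rho(\lambda D)>0$. A minimizer in $\operatorname{relint}(\lambda F)$ has a nonzero residual orthogonal to $AL$. This forces $\dim L<m$, so $A_L$ is injective. Applying this to the midpoint of two minimizers shows that the minimizer $w_\lambda$ is unique.

For a face with $\dim L<m$, let $A_L^+$ be the pseudoinverse and put

$$b=-A_L^+Aa,\qquad u=A_L^+v+\lambda b,\qquad r=(I-A_LA_L^+)(v-\lambda Aa).\tag{4}$$

By the optimality conditions, $w_\lambda\in\operatorname{relint}(\lambda F)$ exactly on the event

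$$\mathcal E_F(\lambda)=\{\lambda a+u\in\operatorname{relint}(\lambda F),\ \ A^Tr\in\mathcal C_F\}.$$

On this event, $w_\lambda=\lambda a+u$ and $\rho(\lambda D)=\|r\|^2$. For fixed $(A,v)$, the values of $\lambda$ for which the event holds form an interval. On that interval,

$$\frac{d}{d\lambda}\|w_\lambda\|^2=2\lambda\|a\|^2+2\langle u,b\rangle.\tag{5}$$

The last term has no definite sign. The next lemma will show that it is nonnegative on average.

**Lemma III.2.** *Let $M$ be positive semidefinite on $L$, let $b\in L$ and $\lambda\ge0$. If $z$ is uniform on a sphere in $L$ centered at $0$, then*

$$\mathbb E\Big[\langle z,b\rangle\,e^{-\frac12(z-\lambda b)^TM(z-\lambda b)}\Big]\ge0.$$

*Proof.* Work in an eigenbasis of $M$, with eigenvalues $\mu_i$, and expand $\langle z,b\rangle=\sum_iz_ib_i$. In the $i$th term, pair $z$ with its reflection in the $i$th coordinate. The pair contributes a positive multiple of

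$$z_ib_i\big(e^{-\mu_i(z_i-\lambda b_i)^2/2}-e^{-\mu_i(z_i+\lambda b_i)^2/2}\big),$$

which is nonnegative. ∎

### C. Near-Minimizers

Now let $A$ be i.r.o., and rescale it to $B=\sqrt{n/m}\,A$. Let $K$ be compact and convex, with $0\in K\subset T$. Let $\hat w$ minimize $\|Bw-v\|^2$ over $K$, and put $r=v-B\hat w$. The *excess cost* of $w\in K$ is

$$e(w)=\|Bw-v\|^2-\|r\|^2=\|B(w-\hat w)\|^2+2\langle r,B(\hat w-w)\rangle.\tag{6}$$

Both terms on the right are nonnegative. Let $S_\Delta=\{w\in K:e(w)\le\Delta\}$.

**Lemma III.3.** *Let $\delta\le(1-\epsilon)m$. There are $\Lambda$, $m_0$ and $c_0\in(0,1)$, depending only on $\epsilon$, such that for $m\ge m_0$ and $0<\Delta\le c_0m$,*

$$\mathbb P\big(\operatorname{diam}S_\Delta\le\Lambda\sqrt\Delta\big)\ge\epsilon/16.$$

A bound on the minimum conic singular value does not give this, because differences of points of $T$ need not lie in $T$. A constant probability is enough for us. The conclusion we draw from the lemma is stable under perturbations of $(B,v)$, so concentration of measure makes it hold with high probability.

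## References

[1] C. Thrampoulidis and B. Hassibi, "Isotropically random orthogonal matrices: Performance of LASSO and minimum conic singular values," *Proc. IEEE ISIT*, 2015. arXiv:1503.07236.

[2] V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, 2012.

[3] D. Amelunxen, M. Lotz, M. McCoy and J. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, 2014.

[4] M. Stojnic, "A framework to characterize performance of LASSO algorithms," arXiv:1303.7291.

[5] S. Oymak, C. Thrampoulidis and B. Hassibi, "The squared-error of generalized LASSO: A precise analysis," arXiv:1311.0830.

[6] Q. Han, "Noisy linear inverse problems under convex constraints: Exact risk asymptotics in high dimensions," arXiv:2201.08435.

[7] S. Oymak and B. Hassibi, "A case for orthogonal measurements in linear inverse problems," *Proc. IEEE ISIT*, 2014.

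[8] C. Gerbelot, A. Abbara and F. Krzakala, "Asymptotic errors for convex penalized linear regression beyond Gaussian matrices," arXiv:2002.04372.

[9] Y. Li and P. Sur, "Spectrum-aware debiasing," arXiv:2309.07810.

[10] B. Tan, A. Yang and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432.

[11] S. Oymak and B. Hassibi, "Sharp MSE bounds for proximal denoising," arXiv:1305.2714.

[12] M. McCoy and J. Tropp, "From Steiner formulas for cones to concentration of intrinsic volumes," *Discrete Comput. Geom.*, 2014. arXiv:1308.5265.

[13] D. Amelunxen and M. Lotz, "Intrinsic volumes of polyhedral cones: A combinatorial perspective," arXiv:1512.06033.

[14] N. El Karoui, D. Bean, P. Bickel, C. Lim and B. Yu, "On robust regression with high-dimensional predictors," *PNAS*, 2013.

[15] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Geometric Aspects of Functional Analysis*, 1988.

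[16] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Struct. Algorithms*, 2003.

[17] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge Univ. Press, 2019.

## Appendix

### A. Proof of Theorem II.2

Together with the law of $N(T)$, we show that

$$\rho(T)\sim\chi^2_{(m-V)_+}.\tag{7}$$

First let $T$ be polyhedral, and let $F$ be a face of dimension $k<m$. In (4) we have $a=b=0$. Almost surely, $s=A^Tr$ is a nonzero vector of $L^\perp$, and $u\neq0$ unless $k=0$.

Replace $A$ by $A(\Theta_1\oplus\Theta_2)$, where $\Theta_1$ and $\Theta_2$ are independent Haar orthogonal maps of $L$ and $L^\perp$. This preserves the law of $A$, and it sends $(u,s,r)$ to $(\Theta_1^Tu,\Theta_2^Ts,r)$. Hence $\mathcal E_F$ is independent of $(\|u\|,\|r\|)$.

The same argument shows that $\mathbb P(\mathcal E_F)$ is the product of the solid angles of $F$ in $L$ and of $\mathcal C_F$ in $L^\perp$. This product is the Gaussian measure of $\operatorname{relint}F+\mathcal C_F$, the set of points that project into $\operatorname{relint}F$. Summing over the $k$-dimensional faces gives $\nu_k(T)$.

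Up to a null set, the events $\mathcal E_F$ with $\dim F<m$ partition $\{\rho(T)>0\}$. The remaining probability is $\mathbb P(V\ge m)$, and there $\rho(T)=0$ and $N(T)=\infty$.

We next find the laws of $\|r\|$ and $\|u\|$. Clearly $\|r\|^2\sim\chi^2_{m-k}$. With $M=A_L^TA_L$, we have $\|u\|^2\sim g^TM^{-1}g$ for an independent standard Gaussian $g\in L$. By right invariance, we may take $L$ to be spanned by the first $k$ coordinates, and the law of $M$ is invariant under orthogonal conjugation. Therefore

$$\|u\|^2\sim\|g\|^2(M^{-1})_{kk}=\chi^2_k/\beta_k.$$

For general $T$, let $T_i$ be the cone generated by the first $i$ points of a dense sequence in $T$. Then $\nu_k(T_i)\to\nu_k(T)$, and Lemma III.1 passes both laws to the limit.

Finally, let $A$ consist of the first $m$ rows of a Haar orthogonal matrix with columns $o_1,\dots,o_n$. Given $o_1,\dots,o_{k-1}$, the column $o_k$ is uniform on the unit sphere of their orthogonal complement $H$, which has dimension $n-k+1$. The quantity $\beta_k$ is the squared length of the projection of $o_k$ onto $H\cap(\mathbb R^m\times\{0\})$, which has dimension $m-k+1$. So $\beta_k\sim\mathrm{Beta}(\frac{m-k+1}2,\frac{n-m}2)$, which gives (3). ∎

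### B. Proof of Theorem II.3

Let $\varphi\ge0$ be a nonincreasing $C^1$ function on $[0,\infty)$ that vanishes for large arguments, and put $\varphi(\infty)=0$. It suffices to prove

$$\mathbb E\varphi(N(\lambda_2D))\le\mathbb E\varphi(N(\lambda_1D))\qquad(0<\lambda_1<\lambda_2)\tag{8}$$

for polytopes $D$ containing $0$. Indeed, Lemma III.1 extends (8) to all $D$, and then to $T$ in place of $\lambda_2D$. Letting $\varphi$ decrease to the indicator of $[0,t]$ gives the theorem.

We may write $A=A_0\Theta$ with an independent Haar $\Theta$, and condition on $A_0$. So we assume that $\|A\|$ is deterministic.

*1) Differentiating along the path.* The function $\rho(\lambda D)$ is continuous and nonincreasing in $\lambda$. Where it is positive, $w_\lambda$ is unique, hence continuous, and it is piecewise affine by Section III-B.

Let $\psi:[0,\infty)\to[0,1]$ be $C^1$, nondecreasing and zero near $0$. Then $Z(\lambda)=\varphi(N(\lambda D))\,\psi(\rho(\lambda D))$ is continuous and piecewise $C^1$. In its derivative, the term containing $\psi'$ and the term containing $\lambda\|a\|^2$ in (5) are nonpositive. Hence

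$$Z(\lambda_2)-Z(\lambda_1)\le-2\sum_{F:\,1\le\dim F<m}\int_{\lambda_1}^{\lambda_2}W_1(u)\,W_2\,\langle u,b\rangle\,d\lambda,\tag{9}$$

where

$$W_1(u)=\mathbf 1\{\lambda a+u\in\operatorname{relint}(\lambda F)\}\,\big|\varphi'(\lambda^2\|a\|^2+\|u\|^2)\big|,\qquad W_2=\mathbf 1\{A^Tr\in\mathcal C_F\}\,\psi(\|r\|^2).$$

*2) Averaging over the noise.* Fix $F$ and $\lambda$, and put $k=\dim L$ and $M=A_L^TA_L$. Given $A$, the vectors $u$ and $r$ are independent, and $u\sim\mathcal N(\lambda b,M^{-1})$. The conditional expectation of the integrand in (9) is therefore

$$h(A)\int_LW_1(u)\,\langle u,b\rangle\,e^{-\frac12(u-\lambda b)^TM(u-\lambda b)}\,du,\qquad h(A)=\frac{\sqrt{\det M}}{(2\pi)^{k/2}}\,\mathbb E[W_2\mid A].\tag{10}$$

The function $W_1$ is bounded and has bounded support, uniformly in $\lambda$. Also $\sqrt{\det M}\,\|b\|\le\|A\|^k\|a\|$. So all integrals converge absolutely, and Fubini's theorem applies.

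*3) Averaging over rotations of the face.* Replace $A$ by $A(\Theta_1\oplus I)$, with $\Theta_1$ a Haar orthogonal map of $L$. This leaves $AL$, $Aa$ and $r$ unchanged. It also leaves $A^Tr$ unchanged, because $A^Tr\in L^\perp$. Hence $h(A)$ is unchanged, while $(M,b)$ becomes $(\Theta_1^TM\Theta_1,\Theta_1^Tb)$. The average of (10) over $\Theta_1$ is

$$h(A)\int_LW_1(u)\ \mathbb E_{\Theta_1}\Big[\langle\Theta_1u,b\rangle\,e^{-\frac12(\Theta_1u-\lambda b)^TM(\Theta_1u-\lambda b)}\Big]du.$$

This is nonnegative by Lemma III.2, so $\mathbb EZ(\lambda_2)\le\mathbb EZ(\lambda_1)$. Letting $\psi$ increase to the indicator of $(0,\infty)$ gives (8). ∎

### C. Probabilistic Preliminaries

From here on, $A$ is i.r.o., $\delta\le(1-\epsilon)m$, and constants depend only on $\epsilon$. The Gaussian width of a set $X$ is $\omega(X)=\mathbb E\sup_{x\in X}\langle g,x\rangle$. We use four standard facts.

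**(F1)** [12, Thm. 4.5, Cor. 4.10] We have $\operatorname{Var}V\le2\delta$, and $\mathbb P(|V-\delta|\ge x\delta)\le2e^{-x^2\delta/6}$ for $x\in[0,1]$.

**(F2)** [15] Let $G$ be a standard Gaussian $k\times d$ matrix and $X$ a closed subset of the unit sphere. Then $\mathbb E\min_{x\in X}\|Gx\|\ge\sqrt{k-1}-\omega(X)$ and $\mathbb E\|G\|\le\sqrt k+\sqrt d$. Both variables are 1-Lipschitz in $G$, so they have variance at most one.

**(F3)** Let $Y$ be the squared length of the projection of a unit vector onto a uniform $j$-dimensional subspace of $\mathbb R^d$, with $j<d$. Then $\mathbb P(Y\le t)\le(etd/j)^{j/2}$ [16, Lem. 2.2]. If $d-j\ge2$, then also $\mathbb P(Y\le t)\ge t^{j/2}$ for $t\le1$. The lower bound holds because the density of $Y\sim\mathrm{Beta}(\frac j2,\frac{d-j}2)$ relative to $\mathrm{Beta}(\frac j2,1)$ is nonincreasing.

**(F4)** Give the pairs $(B,v)$ the metric $(m\|B-B'\|_F^2+\|v-v'\|^2)^{1/2}$. Every 1-Lipschitz function $\Psi$ satisfies $\mathbb P(|\Psi-\mathbb E\Psi|\ge\theta)\le2e^{-c\theta^2}$. This follows by tensorizing the logarithmic Sobolev inequalities for $SO(n)$ and for Gaussian measure [17, Ch. 5]. Applying it to the distance from a set $\mathcal G$ gives

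$$\mathbb P(\mathcal G)\ge\epsilon/32\quad\Longrightarrow\quad\mathbb P\big(\operatorname{dist}((B,v),\mathcal G)\ge\theta\big)\le Ce^{-c\theta^2}.\tag{11}$$

We also record a consequence of Theorem II.2:

$$\mathbb P(|\mathrm{aNSE}/\Gamma-1|>\xi)\le Ce^{-c\xi^2\delta},\qquad\xi\in(0,1).\tag{12}$$

To see it, we may assume that $\xi^2\delta$ is large. Apply (F1) with $x=\epsilon\xi/100$. Outside an event of the stated probability, the numbers $V$, $m-V+1$ and $n-V+1$ are within factors $1\pm\xi/50$ of $\delta$, $m-\delta$ and $n-\delta$. In particular, all three are at least $c\delta$. Now apply the chi-square tail bound to the variables $\chi^2_k$, $\chi^2_{m-k+1}$ and $\chi^2_{m-k+1}+\chi^2_{n-m}$ in (3).

### D. Proof of Lemma III.3

Set

$$\alpha=\frac{\epsilon}{128},\qquad\eta=\frac{4\sqrt\Delta}{\alpha^2},\qquad j=\Big\lfloor\frac{\epsilon m}{16}\Big\rfloor,\qquad c_0=\frac{\epsilon\alpha^4}{256}.$$

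Then $\eta\le\sqrt{\epsilon m}/4$. Throughout, $m$ is large in terms of $\epsilon$.

*1) A cap of small width.* Consider the compact convex set

$$X=\{x\in B(K-\hat w):\ \|x\|\le\eta,\ \ \langle r,x\rangle\ge-\epsilon\eta^2/8\}\subset\mathbb R^m,$$

which contains $0$. Let $\Psi(v)=\max_{q\in BK}(\langle v,q\rangle-\|q\|^2/2)$. Its gradient is the projection $\Pi_{BK}(v)$. Let $g$ be an independent standard Gaussian vector and $\tau>0$. Testing the maximum with $q=B\hat w+x$ for $x\in X$ gives

$$\mathbb E_g\Psi(v+\tau g)-\Psi(v)\ge\tau\,\omega(X)-\Big(\frac12+\frac\epsilon8\Big)\eta^2.\tag{13}$$

Let $p$ be the projection of $v$ onto the closure of the cone $BT$. Since $0\in BK\subset BT$, the point $q=\Pi_{BK}(tv)$ satisfies $\|q\|^2\le t\langle v,q\rangle\le t\|p\|\|q\|$ for $t>0$. Therefore

$$\frac{d}{dt}\Psi(tv)=\langle v,q\rangle\le t\|p\|^2.$$

By (7), $\mathbb E\|p\|^2=m-\mathbb E(m-V)_+\le\delta$. Since $v+\tau g\sim\sqrt{1+\tau^2}\,v$, the left side of (13) has mean at most $\tau^2\delta/2$. Taking $\tau=\eta/\sqrt m$ yields

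$$\mathbb E\,\omega(X)\le(1-3\epsilon/8)\,\eta\sqrt m.$$

By Markov's inequality, $\omega(X)\le(1-\epsilon/4)\eta\sqrt m$ with probability at least $\epsilon/8$. Also $\rho(T)\le\|r\|^2\le\|v\|^2$. By (7) and (F1), the event

$$\mathcal W=\Big\{\omega(X)\le(1-\epsilon/4)\eta\sqrt m,\quad\tfrac12\sqrt{\epsilon m}\le\|r\|\le2\sqrt m\Big\}$$

therefore has probability at least $\epsilon/10$.

*2) Choosing the measurements to leave out.* Let $E\subset\mathbb R^m$ be a uniform $j$-dimensional subspace, independent of $(B,v)$. Write $P_E$ for the orthogonal projection onto $E$. Call $E$ *good* if

$$\|P_Er\|\le\sqrt\Delta\qquad\text{and}\qquad\|P_{E^\perp}x\|\ge\alpha\eta\ \text{ for all }x\in X\text{ with }\|x\|=\eta.$$

We claim that, on $\mathcal W$,

$$\mathbb P(E\text{ is good}\mid B,v)\ge\tfrac12\big(\Delta/4m\big)^{j/2}.\tag{14}$$

By (F3), the first condition has probability at least $(\Delta/4m)^{j/2}$. It is invariant under rotations that fix $r$. So, conditionally on it, $E^\perp\cap r^\perp$ is a uniform subspace of $r^\perp$ of dimension $m-j-1$. We realize this subspace as the row space of a standard Gaussian matrix $G$ acting on $r^\perp$.

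Let $x\in X$ with $\|x\|=\eta$; if there is no such $x$, (14) is already proved. We have $-\epsilon\eta^2/8\le\langle r,x\rangle\le0$ and $\eta\le\|r\|/2$. So the projection $x'$ of $x$ onto $r^\perp$ satisfies $\|x'\|\ge(1-\epsilon/16)\eta$.

The set $X$ is convex and contains $0$, and projections do not increase width. Hence the set of unit vectors $x'/\|x'\|$ has width at most

$$\frac{\omega(X)}{(1-\epsilon/16)\eta}\le(1-\epsilon/8)\sqrt m.$$

On the other hand, $\sqrt{m-j-2}\ge(1-\epsilon/16)\sqrt m$. By (F2), with probability at least $1/2$, we have $\|G\|\le3\sqrt m$ and $\|Gx'\|\ge\epsilon\sqrt m\,\|x'\|/32$ for all such $x$. In that case $\|P_{E^\perp}x\|\ge\|Gx'\|/\|G\|\ge\alpha\eta$. This proves (14).

*3) The reduced problem.* Define

$$\ell_E(w)=\|P_{E^\perp}(Bw-v)\|^2,\qquad S^E=\{w\in K:\ \ell_E(w)\le\min_K\ell_E+3\eta\sqrt\Delta\}.$$

Suppose $E$ is good. For $w\in K$ and $x=B(w-\hat w)$,

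$$d(w):=\ell_E(w)-\ell_E(\hat w)=\|P_{E^\perp}x\|^2-2\langle r,x\rangle+2\langle P_Er,x\rangle.$$

The first two terms are nonnegative, and the third is at most $2\sqrt\Delta\,\|x\|$ in absolute value.

When $\|x\|=\eta$, the first two terms sum to at least $\alpha^2\eta^2=4\eta\sqrt\Delta$. For $x\in X$ this holds because $E$ is good. For $x\notin X$ it holds because $-2\langle r,x\rangle>\epsilon\eta^2/4$. Using convexity along segments from $\hat w$, we obtain

$$d(w)\ge2\sqrt\Delta\,\|x\|\ \text{ if }\|x\|\ge\eta,\qquad d(w)\ge-2\eta\sqrt\Delta\ \text{ for all }w\in K.$$

If $w\in S_\Delta$, then (6) gives $\|x\|\le\sqrt\Delta$ and $d(w)\le3\Delta\le\eta\sqrt\Delta$. Hence $S_\Delta\subset S^E$. If $w\in S^E$, then $d(w)\le3\eta\sqrt\Delta$, and hence $\|x\|\le3\eta/2$.

Let $(w_1,w_2)$ be the lexicographically first pair that realizes the diameter of $S^E$, and put $z=w_1-w_2$. We have shown that if $E$ is good and $\operatorname{diam}S_\Delta>\Lambda\sqrt\Delta$, then

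$$\|z\|>\Lambda\sqrt\Delta,\qquad\|Bz\|\le3\eta,\qquad\|P_E(Bw_1-v)\|\le2\eta.\tag{15}$$

*4) Restoring the measurements.* We now bound the probability of (15), without conditioning on $\mathcal W$ or on $E$ being good. Fix $E$. By the left invariance of $A$ and $v$, we may take $E$ to be spanned by the last $j$ coordinates. Split $A$ into row blocks $A_1,A_2$, and $v$ into $v_1,v_2$, accordingly. The pair $(w_1,w_2)$ depends only on $(A_1,v_1)$.

Given $(A,v_1)$, the third condition in (15) confines $v_2$ to a ball of radius $2\eta$ in $\mathbb R^j$. Bounding the Gaussian density by its maximum, this has probability at most $(4e\eta^2/j)^{j/2}$.

Given $(A_1,v_1)$, the rows of $A_2$ form a uniform orthonormal frame in $\ker A_1$, a space of dimension $n-m+j\le n$. Take $\Lambda\ge16/\alpha^2$. The first two conditions in (15) require $\|A_1z\|\le3\eta\le\frac34\|z\|$. The projection of $z$ onto $\ker A_1$ then has norm at least $\Lambda\sqrt\Delta/2$. They also require $\|A_2z\|^2\le9\eta^2m/n$. By (F3), this has probability at most $\big(36e\eta^2m/(j\Lambda^2\Delta)\big)^{j/2}$.

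Multiplying these two bounds and dividing by the right side of (14) gives

$$\mathbb P\big(\mathcal W\cap\{\operatorname{diam}S_\Delta>\Lambda\sqrt\Delta\}\big)\le2\Big(\frac{24e\,\eta^2m}{j\,\Delta\,\Lambda}\Big)^{j}.$$

Both $\eta^2/\Delta$ and $m/j$ are bounded in terms of $\epsilon$. For a large enough $\Lambda$, the right side is at most $2^{1-j}$. Since $\epsilon/10-2^{1-j}\ge\epsilon/16$ for large $m$, the lemma follows. ∎

### E. Proof of Theorem II.1

The lower bound on aNSE is contained in (12), and $\mathrm{aNSE}\le\mathrm{wNSE}$ by definition. For the upper bound, we compute $\rho$ and $N$ with $B$ in place of $A$. Then $N(T)=\frac mn\mathrm{aNSE}$ and $\sup_\lambda N(\lambda D)=\frac mn\mathrm{wNSE}$. Put

$$\gamma^2=\frac mn\Gamma=\delta\,\frac{1-\delta/n}{1-\delta/m}\in[\delta,\delta/\epsilon],\qquad\theta=c_1\xi\gamma,\qquad\Delta=\kappa\theta^2.$$

The constant $\kappa\ge2$ is chosen in Step 3. We then choose $c_1$ so small that $\Delta\le c_0m$ and $c_1(1+3\Lambda\sqrt\kappa)\le1/3$.

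We may assume that $\theta$ exceeds a large constant, since otherwise the theorem is trivial for large $C$. As $m\ge\theta^2$, this also gives $m\ge m_0$.

*1) Partitioning the noise levels.* For $\lambda>0$, let $K_\lambda=\lambda D\cap\{\|w\|\le2\gamma\}$. Put $K_0=\bigcap_{\lambda>0}K_\lambda$ and $K_\infty=T\cap\{\|w\|\le2\gamma\}$.

For $0<\lambda<\mu<\infty$ we have $(\lambda/\mu)K_\mu\subset K_\lambda\subset K_\mu$. Together with compactness at the two endpoints, this shows that the family is Hausdorff continuous on $[0,\infty]$. Hence $\mathbb E\rho(K_\lambda)$ is continuous and nonincreasing. By (7), its values lie in $[m-\delta,m]$. So there are $0=\lambda_0<\dots<\lambda_J=\infty$, with $J\le\lceil\delta\rceil$, such that

$$\mathbb E\big[\rho(K_{\lambda_{i-1}})-\rho(K_{\lambda_i})\big]\le1\qquad(1\le i\le J).\tag{16}$$

*2) An event of constant probability.* Fix $i$, and use the notation of Section III-C with $K=K_{\lambda_i}$. Let $\mathcal G_i$ be the set of pairs $(B,v)$ for which:

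1. $\operatorname{diam}S_\Delta\le\Lambda\sqrt\Delta$;
2. $N(K)\le(\gamma+\theta)^2$;
3. some $w_0\in K_{\lambda_{i-1}}$ has $e(w_0)\le\theta^2$;
4. $\|v\|\le2\sqrt m$.

Condition 1 has probability at least $\epsilon/16$, by Lemma III.3. The closed conic hull of $K$ is $T$. So Theorem II.3, applied with $K$ in place of $D$, and (12) show that condition 2 fails with probability at most $Ce^{-c\theta^2}$. By (16), condition 3 fails with probability at most $\theta^{-2}$. Condition 4 fails with probability at most $e^{-m/2}$. Thus $\mathbb P(\mathcal G_i)\ge\epsilon/32$.

On $\mathcal G_i$, both $w_0$ and $\hat w$ lie in $S_\Delta$, so $\|w_0\|\le\gamma+\theta+\Lambda\sqrt\Delta$.

*3) Stability.* Let $(B,v)\in\mathcal G_i$, and let $(B',v')$ be within distance $\theta$ of it in the metric of (F4). Write $\ell'(w)=\|B'w-v'\|^2$.

Take $w\in K$ such that $z=w-w_0$ has norm $2\Lambda\sqrt\Delta$. Then $w\notin S_\Delta$, so $e(w)>\Delta\ge2e(w_0)$. By (6), $\|Bz\|\le2\sqrt{e(w)}$. Put

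$$r_0=v-Bw_0,\qquad\zeta=(v'-v)-(B'-B)w_0,\qquad h=(B'-B)z.$$

We have $\theta^2\le\Delta\le m$ and $\|w_0\|\le2\sqrt{m/\epsilon}$. Hence

$$\|r_0\|\le\sqrt{5m},\qquad\|\zeta\|\le C\theta,\qquad\|h\|\le2\Lambda\theta\sqrt{\Delta/m}.$$

It follows that

$$\begin{aligned}\ell'(w)-\ell'(w_0)&=\|Bz+h\|^2-2\langle r_0+\zeta,\,Bz+h\rangle\\&\ge e(w)-e(w_0)-2\|Bz\|(\|h\|+\|\zeta\|)-2(\|r_0\|+\|\zeta\|)\|h\|\\&\ge\tfrac12e(w)-C_1\theta\sqrt{e(w)},\end{aligned}$$

where $C_1$ does not depend on $\kappa$ or $c_1$. Choose $\kappa\ge4C_1^2$, so that the right side is positive.

By convexity, every $w\in K$ with $\ell'(w)\le\ell'(w_0)$ lies within $2\Lambda\sqrt\Delta$ of $w_0$. It therefore satisfies

$$\|w\|\le\gamma+\theta+3\Lambda\sqrt\Delta\le(1+\xi/3)\gamma.\tag{17}$$

For every $\lambda\in[\lambda_{i-1},\lambda_i]$ we have $w_0\in K_\lambda\subset K$. So (17) holds for all minimizers of $\ell'$ over all these sets $K_\lambda$ simultaneously.

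*4) Conclusion.* Apply (11) to each $\mathcal G_i$ and take a union bound. With probability at least $1-C\delta e^{-c\theta^2}$, the bound (17) holds for all minimizers over $K_\lambda$ and all $\lambda>0$.

These minimizers lie strictly inside the ball of radius $2\gamma$. By convexity, they are exactly the minimizers over $\lambda D$. Outside the exceptional event in (12), we also have $\rho(\lambda D)\ge\rho(T)>0$ for every $\lambda$. Therefore

$$\sup_{\lambda>0}N(\lambda D)\le(1+\xi/3)^2\gamma^2\le(1+\xi)\gamma^2,$$

that is, $\mathrm{wNSE}\le(1+\xi)\Gamma$. Since $\theta^2\ge c_1^2\xi^2\delta$, the total failure probability is at most $C\delta e^{-c\xi^2\delta}$. ∎
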